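\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tE}{\widetilde{\mathrm{E}}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tol}{\mathrm{tol}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\allowdisplaybreaks

\begin{document}

\title{Dyadic Double/Debiased Machine Learning without Second Moments:\\ The Exact Tail Condition and the Optimal Rate\\ of Normal Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how heavy the tails of the score may be in double/debiased machine learning for dyadic data on $N$ nodes. We show that the estimator of Chiang, Ma, Rodrigue and Sasaki (2021) is root-$N$ asymptotically linear, with a consistent standard error, when their moment conditions are replaced by the vanishing of one weighted $L^1+L^2$ norm of the score. Only the node-level projection of the score needs a variance. For every marginal distribution, no estimator attains a remainder of smaller order than this norm. For scores with tail index $p\in(4/3,5/3]$, we bound the normal approximation error of the feasible $t$-statistic by $N^{2-3p/2}$ plus the nuisance terms, and prove that no root-$N$ $t$-statistic improves on $N^{2-3p/2}$. We apply the theory to high-dimensional gravity models with infinite-variance outcomes and to link formation models whose average degree diverges arbitrarily slowly.
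\end{abstract}

\section{Introduction}

Dyadic data are often dominated by a small share of the pairs. Bilateral trade flows and financial exposures have heavy tails, and in most large networks only a small fraction of the possible links are formed. In the first case, the score of an econometric model may have infinite variance. In the second, the properly normalized score has a variance that diverges with the number $N$ of nodes.

Chiang, Ma, Rodrigue and Sasaki (2021, hereafter CMRS) introduced double/debiased machine learning (DML) for dyadic data. Their Theorem 1 gives a linear representation of the estimator in independent node effects, root-$N$ normality, and a standard error. It covers neither of the above cases. The score must have bounded variance and an envelope with higher moments, and the class of scores must have small entropy as the nuisance parameter varies. The theorem also gives no bound on the error of the normal approximation.

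We keep their estimator, standard error and sampling assumption, and obtain three results. First, we identify the tail condition that their conclusion requires. It is that
\[
\|\psi\|_{(N)}=\inf_{\psi=\psi_1+\psi_2}\Big\{N^{1/2}\,\E\|\psi_1\|+N^{-1/2}(\E\|\psi_2\|^2)^{1/2}\Big\}
\]
tend to zero at the true score. This holds with $4/3$ moments, and also with a variance of order $o(N)$. Theorem \ref{th:clt} proves the linear representation under this condition and contains that of CMRS as a special case. For scores that are smooth in the target parameter, it also proves that the standard error is consistent, although that standard error is built from products of scores that need not be square integrable.

Second, Theorem \ref{th:be} is a Berry--Esseen bound for the feasible $t$-statistic. It allows for nonlinear scores and places no entropy restriction on the learners. With tail index $p\in(4/3,5/3]$ and nuisance rate $\tau_N$, the error is of order $N^{2-3p/2}+\sqrt N\tau_N^2$, plus the probability that the learner misses this rate.

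Third, Theorem \ref{th:lb} shows that these results are sharp. The tail condition and the term $N^{2-3p/2}$ cannot be improved by trimming or by any other change of estimator. We then verify the conditions of Theorem \ref{th:clt} for the lasso in dyadic generalized linear models. With only $4/3$ moments, the usual sparsity requirement suffices without any loss, even in the logarithmic factor.

\medskip
{\bf 1.1. Relation to the Econometrics Literature:}
DML is due to Chernozhukov et al.\ (2018), whose argument of conditioning on the training sample is what frees us from entropy conditions on the nuisance parameter. Chiang, Kato, Ma and Sasaki (2022) treat multiway clustering, and Escanciano and Terschuur (2022) treat $U$-statistics. The closest recent result is that of Chen and Chiang (2026), who dispense with cross fitting under multiway clustering. They assume $2+\delta$ bounded moments of the score and a VC-type class. The empirical process theory of Davezies, D'Haultf\oe uille and Guyonvarch (2021) likewise uses square integrable envelopes for weak convergence. Graham (2024) develops sparse network asymptotics for logistic regression in fixed dimension. A separate literature studies degenerate projections (Menzel, 2021; Hounyo, Lin, Song and Wang, 2026). We maintain non-degeneracy, as CMRS do.

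\medskip
{\bf 1.2. Relation to the Probability and Statistics Literature:}
The exponents $4/3$ and $5/3$ are known for $U$-statistics with a known kernel. Normality holds with $4/3$ moments of the kernel (Koroljuk and Borovskich, 1994; see also Gin\'e and Zinn, 1992), and the projection argument works for kernels with variance $o(N)$ (Powell, Stock and Stoker, 1989). Our norm, which is Peetre's $K$-functional (Bergh and L\"ofstr\"om, 1976), combines these two conditions. Nasari (2009) proves a Studentized limit theorem with $5/3$ moments. For standardized $U$-statistics, $5/3$ moments give the rate $N^{-1/2}$ (Friedrich, 1989), and this exponent is the smallest possible (Bentkus, G\"otze and Zitikis, 1994). Bentkus, Jing and Zhou (2009) give bounds under lower moments and conjecture the Studentized $5/3$ result, which Jing, Liu, Wang and Zhou (2026) have recently proved.

Our Lemma \ref{lem:be} obtains the rate of the latter paper under a tail bound of index $5/3$, for which the $5/3$ moment can be infinite. It also covers the whole range $p\in(4/3,5/3]$, dyad-specific shocks, and the block design of cross fitting. Its proof borrows the frequency-dependent splitting of the sample used by Bentkus, Jing and Zhou (2009). Exponential weights similar to ours appear in Leung, Shao and Zhang (2023). The sharpness results just cited concern the $U$-statistic itself, whereas ours concern all procedures. They rest on two-point constructions of the kind used for mean estimation by Devroye et al.\ (2016) and Dang et al.\ (2023).

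\section{The Dyadic Double/Debiased Machine Learning}\label{sec:setup}

This section recalls the model and the procedure of CMRS. We observe $W_{ij}$ for distinct $i,j\in[N]=\{1,\dots,N\}$. The law $P$ of the array belongs to a set $\mathcal P_N$. For $I\subset[N]$, write
\[
\EE_If=\frac1{|I|(|I|-1)}\sum_{i,j\in I,\ i\ne j}f(W_{ij}),\qquad \E f=\E_P[f(W_{12})].
\]
The Euclidean (Frobenius) norm is $\|\cdot\|$, the $\ell_r$ norm of a vector is $\|\cdot\|_r$, and the $L^q(P)$ norm is $\|\cdot\|_{P,q}$. The standard normal distribution function is $\Phi$. Asymptotic statements hold uniformly over $\mathcal P_N$. The constants $c$, $C$ and those implicit in $\lesssim$ do not depend on $N$ or $P$.

\subsection{The Model}

The target $\theta_0\in\Theta\subset\R^{d}$ has fixed dimension and solves
\[
\E[\psi(W_{12};\theta_0,\eta_0)]=0,
\]
where $\eta_0$ is a nuisance parameter and the $\R^d$-valued score $\psi$ may depend on $N$. We abbreviate $\psi_{\theta,\eta}=\psi(\cdot;\theta,\eta)$ and $\psi_0=\psi_{\theta_0,\eta_0}$.

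\begin{example}[Gravity and Link Formation Models]\label{ex}
Let $\E[Y_{ij}\mid D_{ij},X_{ij}]=\mu(D_{ij}\theta_0+X_{ij}'\beta_0)$ for a known increasing function $\mu$. The orthogonal score of Belloni, Chernozhukov and Wei (2016) is
\begin{equation}\label{eq:score}
\psi(W_{ij};\theta,\eta)=\{Y_{ij}-\mu(D_{ij}\theta+X_{ij}'\beta)\}(D_{ij}-X_{ij}'\gamma),\qquad\eta=(\beta',\gamma')'.
\end{equation}
Exponential $\mu$ gives the gravity model, and logistic $\mu$ gives the link formation model. Section \ref{sec:app} treats both.
\end{example}

\subsection{The Dyadic Cross Fitting}

Fix $K\ge2$ and, as in the proofs of CMRS, let $N=Kn$. Independently of the data, split $[N]$ into folds $I_1,\dots,I_K$ of size $n\ge3$. Compute $\hat\eta_k$ from the dyads with both nodes outside $I_k$. The estimator is any $\tilde\theta\in\Theta$ with
\[
\|\Psi(\tilde\theta)\|\le\inf_{\theta\in\Theta}\|\Psi(\theta)\|+\tol_N,\qquad
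\Psi(\theta)=\frac1K\sum_{k\in[K]}\EE_{I_k}\psi_{\theta,\hat\eta_k}.
\]
The variance estimator is $\hat\sigma^2=\hat J^{-1}\hat\Gamma(\hat J^{-1})'$, where $\hat J=\partial_\theta\Psi(\tilde\theta)$ and
\[
\hat\Gamma=\frac{n-1}{nN}\sum_{i\in[N]}\hat g_i\hat g_i',\qquad
\hat g_i=\frac1{n-1}\sum_{j\in I_k\setminus\{i\}}\{\psi(W_{ij};\tilde\theta,\hat\eta_k)+\psi(W_{ji};\tilde\theta,\hat\eta_k)\}\quad(i\in I_k).
\]
Multiplying out $\hat g_i\hat g_i'$ gives the four sums that define $\hat\Gamma$ in CMRS.

\section{Theory of the Dyadic DML without Second Moments}\label{sec:theory}

Let $c_0$ and $C_0$ be positive constants. Let $\delta_N\ge N^{-1/2}$ and $\tau_N$ be sequences tending to zero.

\begin{assumption}[Sampling]\label{a:samp}
The data are part of an infinite array $(W_{ij})_{i\ne j}$ that is jointly exchangeable and dissociated.
\end{assumption}

By the Aldous--Hoover--Kallenberg representation (Kallenberg, 2005, Chapter 7), we may take $W_{ij}$ to be a fixed measurable function of $(U_i,U_j,U_{\{i,j\}})$, where all the $U$'s are i.i.d. The node-level projection of a function $f$ is
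\[
\pi f(U_1)=\E[f(W_{12})+f(W_{21})\mid U_1]-2\E f.
\]
Put $g=\pi\psi_0$, $\Gamma=\E[g(U_1)g(U_1)']$, $J_0=\partial_\theta\E\psi_{\theta,\eta_0}|_{\theta=\theta_0}$ and $\sigma^2=J_0^{-1}\Gamma(J_0^{-1})'$. For square integrable scores, these are the matrices of CMRS.

For $t>0$ and $p>1$, define
\[
\|f\|_{(t)}=\inf_{f=f_1+f_2}\big\{t^{1/2}\|f_1\|_{P,1}+t^{-1/2}\|f_2\|_{P,2}\big\},\qquad
\|f\|_{[p]}=\sup_{u>0}u\,P(\|f(W_{12})\|>u)^{1/p},
\]
and
\[
\tn{f}_{(N)}=\|f\|_{(N)}+\|\pi f\|_{P,2},\qquad \tn{f}_{[p]}=\|f\|_{[p]}+\|\pi f\|_{P,3}.
\]
Let $\T_N\ni\eta_0$ be a non-random set, possibly depending on $P$, such that $P(\hat\eta_k\notin\T_N)\le\Delta_N$ for each $k$. We measure the tails of the score and the nuisance bias by
\[
\kappa_N=\sup_{P\in\mathcal P_N}\|\psi_0\|_{(N)},\qquad b_N=\sqrt N\sup_{P\in\mathcal P_N}\sup_{\eta\in\T_N}\|\E\psi_{\theta_0,\eta}\|.
\]
Neyman orthogonality enters only through $b_N$. For an orthogonal score with bounded second derivative and nuisance rate $\tau_N$, we have $b_N\lesssim\sqrt N\tau_N^2$.

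\begin{assumption}[Identification and Node-Level Variation]\label{a:id}\hfill
\begin{enumerate}[(i)]
\item $\E\psi_0=0$, and $\Theta$ contains the ball of radius $c_0N^{-1/2}\log N$ around $\theta_0$.
\item The singular values of $J_0$ lie in $[c_0,C_0]$, and $2\|\E\psi_{\theta,\eta_0}\|\ge\|J_0(\theta-\theta_0)\|\wedge c_0$ on $\Theta$.
\item The eigenvalues of $\Gamma$ lie in $[c_0,C_0]$, and $\E[\|g\|^2 1\{\|g\|>u\sqrt N\}]\to0$ for every $u>0$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Tails of the Score and Quality of the Learner]\label{a:tail}\hfill
\begin{enumerate}[(i)]
\item $\kappa_N\to0$.
\item $\Delta_N\to0$ and $b_N+\sqrt N\tol_N+\sup_{\eta\in\T_N}\tn{\psi_{\theta_0,\eta}-\psi_0}_{(N)}\lesssim\delta_N$.
\item There is $\omega_N\to0$ with $\omega_N\ge N^{-1/2}$ such that, for every non-random sequence $\eta=\eta_N\in\T_N$ and every $C>0$,
\begin{gather}
\sup_{\theta\in\Theta}\|\EE_{[n]}\psi_{\theta,\eta}-\E\psi_{\theta,\eta_0}\|=O_P(\omega_N),\label{eq:ulln}\\
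\sup_{\theta\in\Theta:\ \|\theta-\theta_0\|\le C\omega_N}\frac{\|\EE_{[n]}(\psi_{\theta,\eta}-\psi_{\theta_0,\eta})-J_0(\theta-\theta_0)\|}{N^{-1/2}+\|\theta-\theta_0\|}=O_P(\delta_N).\label{eq:equi}
\end{gather}
\end{enumerate}
\end{assumption}

Part (iii) is the usual regularity condition for a parametric estimating equation, since $\eta$ is held fixed. The next assumption is a primitive substitute for it. There, $\tn{\cdot}$ stands for $\tn{\cdot}_{(N)}$ or $\tn{\cdot}_{[p]}$, as specified in each theorem.

\begin{assumption}[Smoothness in the Target Parameter]\label{a:smooth}
The set $\Theta$ is convex with diameter at most $C_0$. For each $\eta\in\T_N$, there is a function $M_\eta$ with $\E M_\eta+\tn{M_\eta}\le C_0$ such that $\theta\mapsto\partial_\theta\psi(w;\theta,\eta)$ exists, is bounded by $M_\eta(w)$, and is $M_\eta(w)$-Lipschitz. Moreover,
\[
\sup_{\theta\in\Theta}\|\E\psi_{\theta,\eta}-\E\psi_{\theta,\eta_0}\|+\|\E\partial_\theta\psi_{\theta_0,\eta}-J_0\|+\tn{\psi_{\theta_0,\eta}-\psi_0}\le\tau_N .
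\]
\end{assumption}

\begin{theorem}[Dyadic DML under the Exact Tail Condition]\label{th:clt}
Suppose that Assumptions \ref{a:samp}, \ref{a:id} and \ref{a:tail} (i)--(ii) hold.
\begin{enumerate}[(i)]
\item Under Assumption \ref{a:tail} (iii),
\begin{equation}\label{eq:lin}
\sqrt N\sigma^{-1}(\tilde\theta-\theta_0)=-\frac1{\sqrt N}\sum_{i=1}^N\sigma^{-1}J_0^{-1}g(U_i)+O_P(\delta_N+\kappa_N)\leadsto N(0,I_d).
\end{equation}
\item Assumption \ref{a:smooth} with $\tn{\cdot}_{(N)}$ implies Assumption \ref{a:tail} (iii), for a possibly larger $\delta_N\to0$. It also implies $\hat\sigma^2-\sigma^2=o_P(1)$, and hence $\sqrt N\hat\sigma^{-1}(\tilde\theta-\theta_0)\leadsto N(0,I_d)$.
\end{enumerate}
\end{theorem}

To interpret the tail condition, note that
\begin{equation}\label{eq:interp}
\|f\|_{(t)}\le t^{-1/2}\|f\|_{P,2},\qquad \|f\|_{(t)}\lesssim t^{2/p-3/2}\|f\|_{[p]}\quad(1<p<2).
\end{equation}
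The second bound follows by truncating $f$ at $t^{2/p}\|f\|_{[p]}$. Truncation at $N^{3/2}$ shows that $\kappa_N\to0$ whenever $u^{4/3}P(\|\psi_0\|>u)\to0$ as $u\to\infty$, uniformly in $N$ and $P$.

The assumptions of CMRS imply those of part (i). Their variance bound gives $\kappa_N\lesssim N^{-1/2}$. Their envelope condition gives Lyapunov's condition for $g$. Their orthogonality, continuity and rate conditions give Assumption \ref{a:tail} (ii), because $\tn{f}_{(N)}\le5\|f\|_{P,2}$. Finally, Steps 2--4 in the proof of their Lemma 6 give Assumption \ref{a:tail} (iii), with $\omega_N$ a multiple of their $B_{1N}\tau_N$. Thus \eqref{eq:lin} contains their linear representation, including its remainder $O_P(\delta_N)$. Assumption \ref{a:smooth} is not among their conditions. We use it to control $\hat\sigma^2$, which involves the derivative of the score.

We next quantify the normal approximation. For $v\in\R^d\setminus\{0\}$, let
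\[
T_v=\sqrt N\,v'(\tilde\theta-\theta_0)\big/\sqrt{v'\hat\sigma^2v},
\]
with an arbitrary value where this ratio is undefined.

\begin{theorem}[Berry--Esseen Bound for the Feasible $t$-Statistic]\label{th:be}
Let $p\in(4/3,5/3]$. Suppose that Assumptions \ref{a:samp} and \ref{a:id} hold, that Assumption \ref{a:smooth} holds with $\tn{\cdot}_{[p]}$, and that $\tn{\psi_0}_{[p]}\le C_0$. Let $\tau_N\ge\sqrt{\log N/N}$ and $\tol_N\le1/N$. Then, for all $N$, $P\in\mathcal P_N$ and $v\neq0$,
\begin{equation}\label{eq:be}
\sup_{x\in\R}|P(T_v\le x)-\Phi(x)|\le C\big(N^{2-3p/2}+b_N+\tau_N\sqrt{\log N}+\Delta_N\big),
\end{equation}
where $C$ depends only on $(c_0,C_0,K,d,p)$. In particular, if $b_N\lesssim\sqrt N\tau_N^2$, the error is at most of order
$N^{2-3p/2}+\sqrt N\tau_N^2+\Delta_N$.
\end{theorem}

The lower bound on $\tau_N$ can always be met by enlarging $\tau_N$. At $p=5/3$, the first term is $N^{-1/2}$, even though the score may have infinite variance.

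To show that the two theorems are sharp, it is enough to consider the location model
\begin{equation}\label{eq:loc}
W_{ij}=(\zeta_i+\zeta_j)/2+e_{ij},\qquad\theta_0=\E e_{12},\qquad\psi(w;\theta)=w-\theta.
\end{equation}
Here the $\zeta_i$ are i.i.d.\ $N(0,1)$, and the $e_{ij}=e_{ji}$ are i.i.d.\ over unordered pairs and independent of the $\zeta_i$. Thus $g(U_i)=\zeta_i$ and $\sigma^2=1$. Let $P^\circ$ be the law with $e_{ij}\equiv0$.

\begin{theorem}[Sharpness]\label{th:lb}\hfill
\begin{enumerate}[(i)]
\item Let $A_N\ge0$ be any integrable random variable, and let $\mathcal Q(A_N)$ consist of the laws \eqref{eq:loc} under which $|e_{12}|$ is distributed as $A_N$. Every estimator $\hat\theta$ satisfies
\[
\sup_{P\in\mathcal Q(A_N)}P\Big(\Big|\sqrt N(\hat\theta-\theta_0)-\frac1{\sqrt N}\sum_{i=1}^Ng(U_i)\Big|\ge\frac14\|A_N\|_{(N)}\Big)\ge\frac13.
\]
Consequently, an estimator satisfying \eqref{eq:lin} with remainder $o_P(1)$ uniformly over $\mathcal Q(A_N)$ exists if and only if $\|A_N\|_{(N)}\to0$.
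\item Let $p\in[4/3,5/3]$ and $B\ge1$, and let $\mathcal Q_p$ consist of the laws \eqref{eq:loc} with $\E|e_{12}|^p\le1$. There is $c=c(p,B)>0$ such that all statistics $\hat\theta$ and $\hat s>0$ with $P^\circ(\hat s\le B)\ge1/2$ satisfy
\[
\sup_{P\in\mathcal Q_p}\sup_{x\in\R}\big|P\big(\sqrt N(\hat\theta-\theta_0)/\hat s\le x\big)-\Phi(x)\big|\ge cN^{2-3p/2}.
\]
\item Under $P^\circ$, take $\Theta=[-2,2]$, $\tol_N=0$, the orthogonal score $w-\theta+\eta^2$ with $\eta_0=0$, and $\hat\eta_k\equiv\tau_N\ge\sqrt{\log N/N}$. For large $N$, the left-hand side of \eqref{eq:be} is at least $c(1\wedge\sqrt N\tau_N^2)$.
\end{enumerate}
\end{theorem}

Part (i) holds for every sequence of marginal distributions, and this is the sense in which $\kappa_N\to0$ is the exact tail condition. For $p>4/3$, the laws in $\mathcal Q_p$ satisfy the conditions of Theorem \ref{th:be}. Part (ii) therefore shows that the untrimmed $t$-statistic of CMRS has the minimax rate of normal approximation whenever the first term of \eqref{eq:be} dominates. At $p=4/3$, it shows that a bound on the $4/3$ moment, without uniform integrability, does not permit a uniformly normal root-$N$ $t$-statistic. Part (iii) shows that the term $\sqrt N\tau_N^2$ is attained by the DML estimator.

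\section{Application to Gravity and Sparse Link Formation Models}\label{sec:app}

\subsection{The High-Dimensional Dyadic Generalized Linear Models}

Return to Example \ref{ex} with $X_{ij}\in\R^{d_X}$, where $d_X$ may exceed $N$. Write $\tilde X=(D,X')'$ and $\alpha_0=(\theta_0,\beta_0')'$. Let $\dot\mu$ be the derivative of $\mu$, and let $\mathcal M$ be an antiderivative. Define $\gamma_0$ and $V=D-X'\gamma_0$ by $\E[\dot\mu(\tilde X'\alpha_0)VX]=0$.

The gravity model has $\mu(t)=e^t$. For a sparse network, suppose that a link $Y^*_{ij}\in\{0,1\}$ forms with conditional probability $\Lambda(\log\rho_N+\tilde X_{ij}'\alpha_0)$, where $\Lambda$ is the logistic function and $\rho_N\in(0,1]$. This is Example \ref{ex} with $Y=Y^*/\rho_N$ and $\mu(t)=e^t/(1+\rho_Ne^t)$. If $X$ includes a constant, $\rho_N$ needs to be known only up to a bounded factor.

\begin{algorithm}[Dyadic DML with the Lasso]\label{alg}\hfill
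\begin{enumerate}
\item For each $k$, let $\hat\alpha_k=(\hat\theta_k,\hat\beta_k')'$ minimize $\EE_{I_k^c}[\mathcal M(\tilde X'\alpha)-Y\tilde X'\alpha]+\lambda_N\|\alpha\|_1$ over $\|\alpha\|_1\le C_0$.
\item For each $k$, let $\hat\gamma_k$ minimize $\frac12\EE_{I_k^c}[\dot\mu(\tilde X'\hat\alpha_k)(D-X'\gamma)^2]+\lambda_N\|\gamma\|_1$.
\item Compute $\tilde\theta$ and $\hat\sigma^2$ from the score \eqref{eq:score}, with $\hat\eta_k=(\hat\beta_k',\hat\gamma_k')'$ and $\tol_N\le1/N$.
\end{enumerate}
\end{algorithm}

\subsection{Lower-Level Sufficient Conditions}

Let $\ell_N=2\log(d_X+N)$, and let $s_N\ge1$ bound the total number of nonzero entries of $\alpha_0$ and $\gamma_0$.

\begin{assumption}[Covariates, Outcomes and Sparsity]\label{a:glm}\hfill
\begin{enumerate}[(i)]
\item $\|\tilde X\|_\infty\le C_0$ and $\|\alpha_0\|_1+\|\gamma_0\|_1\le C_0$. The set $\Theta$ is an interval of length at most $C_0$. The eigenvalues of $\E[\tilde X\tilde X']$ lie in $[c_0,C_0]$.
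\item On each bounded interval and uniformly in $N$, the function $\mu$ and its first two derivatives are bounded, and $\dot\mu$ is bounded away from zero.
\item $\|Y\|_{(N)}\to0$ and $\E|Y|+\|\pi|Y|\|_{P,2}\le C_0$.
\item $\sqrt{\ell_N/N}\,(1+\|Y\|_{(N/\ell_N)})=o(\lambda_N)$ and $s_N\lambda_N^2=o(N^{-1/2})$.
\end{enumerate}
\end{assumption}

\begin{theorem}[Inference with Heavy Tails or Sparse Links]\label{th:glm}
Under Assumptions \ref{a:samp}, \ref{a:id} and \ref{a:glm}, Algorithm \ref{alg} yields $\sqrt N(\tilde\theta-\theta_0)/\hat\sigma\leadsto N(0,1)$.
\end{theorem}

Two cases follow from \eqref{eq:interp}. If $|Y|^{4/3}$ is uniformly integrable, then $\|Y\|_{(N)}\to0$, and a penalty satisfying (iv) exists whenever $s_N\ell_N=o(\sqrt N)$. This is the familiar requirement for light-tailed independent data.

In the sparse logit model, $\|Y\|_{(t)}\lesssim(t\rho_N)^{-1/2}$. The tail and rate conditions then hold, for a suitable penalty, if
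\[
N\rho_N\to\infty\qquad\text{and}\qquad s_N\ell_N\{1+\ell_N/(N\rho_N)\}=o(\sqrt N).
\]
The bound on $\pi|Y|$ says that the expected degrees of the nodes have a bounded coefficient of variation. The logit result of CMRS requires a dense network. It does allow unbounded covariates, which Theorem \ref{th:glm} does not.

\section{Summary and Discussions}

Dyadic DML needs a variance only at the level of nodes. At the level of dyads, the relevant condition is $\|\psi_0\|_{(N)}\to0$, and no estimator can do with less. Under tail index $p$, heavy tails add $N^{2-3p/2}$ to the error of the normal approximation, and this is also unavoidable.

The necessity statements are uniform over classes of laws, so a particular law may behave better. The lower bound for the nuisance term concerns the DML estimator only. We have not treated degenerate projections or projections with infinite variance.

\appendix
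\section*{Appendix}

\section{Lemmas for Dyadic Asymptotic Theory}\label{app:lem}

Call $a_i$ a \emph{node term} if it is a centered function of $U_i$. Call $b_{ij}$ a \emph{degenerate term} if it is a function of $(U_i,U_j,U_{\{i,j\}})$ with $\E[b_{ij}\mid U_i]=\E[b_{ij}\mid U_j]=0$. For integrable $f$, the variable
\[
r_{ij}f=\tfrac12\{f(W_{ij})+f(W_{ji})\}-\E f-\tfrac12\{\pi f(U_i)+\pi f(U_j)\}
\]
is degenerate, and $\|r_{ij}f\|_{P,s}\lesssim\|f\|_{P,s}$ for $s\ge1$. For a node $i$ in a fold $I$, put
\[
\bar r_if=\frac1{n-1}\sum_{j\in I\setminus\{i\}}r_{ij}f,\qquad G_if=\frac1{n-1}\sum_{j\in I\setminus\{i\}}\{f(W_{ij})+f(W_{ji})\}.
\]
Then
\begin{equation}\label{eq:hoef}
\begin{aligned}
\EE_If&=\E f+\frac1n\sum_{i\in I}\{\pi f(U_i)+\bar r_if\},\\
G_if&=2\E f+\pi f(U_i)+2\bar r_if+\frac1{n-1}\sum_{j\in I\setminus\{i\}}\pi f(U_j).
\end{aligned}
\end{equation}
For a family $y=(y_i)$ indexed by nodes, let $|y|_I=(|I|^{-1}\sum_{i\in I}\|y_i\|^2)^{1/2}$.

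If $\|f\|\le F$ pointwise, then $\|\pi f\|\le\pi F+4\E F$. Also, any splitting $F=F_1+F_2$ induces the splitting $f=fF_1/F+fF_2/F$. Hence, for both versions of $\tn{\cdot}$,
\begin{equation}\label{eq:dom}
\|f\|\le F\quad\Longrightarrow\quad\tn{f}\lesssim\tn{F}+\E F.
\end{equation}

The first lemma is a standard extension of the inequality of von Bahr and Esseen (1965). It uses only the independence of the $U$'s.

\begin{lemma}[Moment Inequalities]\label{lem:mom}
Let $s\in[1,2]$ and $r\ge2$. For vector-valued node terms and degenerate terms, and an absolute constant $C$,
\[
\E\Big\|\sum_ia_i\Big\|_r^s\le Cr\sum_i\E\|a_i\|_r^s,\qquad
\E\Big\|\sum_{i<j}b_{ij}\Big\|_r^s\le Cr^2\sum_{i<j}\E\|b_{ij}\|_r^s.
\]
\end{lemma}

\begin{lemma}[Dyadic Means and Row Means]\label{lem:mean}
Let $I$ be a fold, and put $\mathcal R(f)=\|n^{-1/2}\sum_{i\in I}\bar r_if\|+|\bar rf|_I$.
\begin{enumerate}[(i)]
\item $\E\mathcal R(f)\lesssim\|f\|_{(N)}$. Consequently, $\sqrt N\,\E\|\EE_If-\E f\|\lesssim\tn{f}_{(N)}$ and
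\[
\E|Gf-2\E f-\pi f|_I\lesssim\|f\|_{(N)}+N^{-1/2}\|\pi f\|_{P,2}.
\]
\item Let $p\in(4/3,5/3]$ and $\tn{f}_{[p]}\le1$. With probability at least $1-CN^{2-3p/2}$,
\[
\mathcal R(f)+|\pi f|_I+|Gf|_I\lesssim1,\qquad
\Big\|\frac1n\sum_{i\in I}\pi f(U_i)\Big\|+\|\EE_If-\E f\|\lesssim\sqrt{\frac{\log N}N}.
\]
\item Let $f$ be $\R^m$-valued with $\|f\|_\infty\le F$ pointwise, and let $\ell\ge2\vee\log m$. For any set $I'$ of at least $N/K$ nodes,
\[
\E\|\EE_{I'}f-\E f\|_\infty\lesssim\sqrt{\ell/N}\,\big(\E F+\|\pi F\|_{P,2}+\|F\|_{(N/\ell)}\big).
\]
\end{enumerate}
\end{lemma}

\begin{lemma}[Studentized Dyadic Means]\label{lem:be}
Let $K\ge1$, $p\in(4/3,5/3]$ and $\nu\in[0,4]$. Let $f$ be real-valued with $\E f=0$, $\|\pi f\|_{P,2}=1$ and $\tn{f}_{[p]}\le C_0$. Put
\[
Z=\frac{\sqrt N}K\sum_{k}\EE_{I_k}f,\qquad y_i=\pi f(U_i)+\nu\bar r_if,\qquad S^2=\frac1N\sum_{i=1}^N(y_i-\bar y)^2,
\]
where $\bar y$ is the average of the $y_i$. Then
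\[
P(S<1/2)+\sup_x|P(Z\le xS)-\Phi(x)|\lesssim N^{2-3p/2}.
\]
\end{lemma}

For $K=1$ and $\nu=2(N-1)/(N-2)$, the quantity $NS^2/(N-1)$ is the jackknife variance estimator. The three lemmas are proved in Appendix \ref{app:lemproofs}.

\section{Proofs of the Main Results}

We condition on the partition. The latent variables of fold $I_k$ are independent of $\hat\eta_k$. Therefore, a probability bound for fold $I_k$ that is uniform over non-random $\eta\in\T_N$ also holds at $\eta=\hat\eta_k$, up to an additional probability $\Delta_N$. We use this fact without further comment. Write $\Psi_0=K^{-1}\sum_k\EE_{I_k}\psi_0$ and $\theta^*=\theta_0-J_0^{-1}\Psi(\theta_0)$.

\subsection{Proof of Theorem \ref{th:clt}}
\begin{proof}
\textbf{Step 1.} (The score at $\theta_0$.) Apply Lemma \ref{lem:mean} (i) to $\psi_{\theta_0,\eta}-\psi_0$ and then to $\psi_0$. With \eqref{eq:hoef} and Assumption \ref{a:tail} (ii), this gives
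\begin{equation}\label{eq:s1}
\sqrt N\Psi(\theta_0)=\sqrt N\Psi_0+O_P(\delta_N)=N^{-1/2}\sum_ig(U_i)+O_P(\delta_N+\kappa_N).
\end{equation}
In particular, $\|\Psi(\tilde\theta)\|\le\|\Psi(\theta_0)\|+\tol_N=O_P(N^{-1/2})$.

\medskip\noindent\textbf{Step 2.} (Linearization.) By \eqref{eq:ulln} and Assumption \ref{a:id} (ii), $\tilde\theta-\theta_0=O_P(\omega_N)$. By \eqref{eq:equi}, every random $\theta\in\Theta$ with $\theta-\theta_0=O_P(\omega_N)$ satisfies
\begin{equation}\label{eq:s2}
\Psi(\theta)=J_0(\theta-\theta^*)+O_P(\delta_N)(N^{-1/2}+\|\theta-\theta_0\|).
\end{equation}
Taking $\theta=\tilde\theta$ shows that $\tilde\theta-\theta_0=O_P(N^{-1/2})$. By Assumption \ref{a:id} (i), $\theta^*\in\Theta$ with probability tending to one. Hence
\[
\|\Psi(\tilde\theta)\|\le\|\Psi(\theta^*)\|+\tol_N=O_P(\delta_NN^{-1/2}).
\]
Using \eqref{eq:s2} again gives $\sqrt N(\tilde\theta-\theta^*)=O_P(\delta_N)$. Part (i) follows from \eqref{eq:s1} and the Lindeberg central limit theorem.

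\medskip\noindent\textbf{Step 3.} (Smooth scores.) Fix $\eta\in\T_N$. By \eqref{eq:dom}, $\tn{\psi_{\theta,\eta}}_{(N)}$ and $\tn{\partial_\theta\psi_{\theta_0,\eta}}_{(N)}$ are uniformly bounded. By Lemma \ref{lem:mean} (i), $|GM_\eta|_{[n]}$ and $\EE_{[n]}M_\eta$ are $O_P(1)$.

Take an $\omega$-net of $\Theta$ with $O(\omega^{-d})$ points, and sum the bound of Lemma \ref{lem:mean} (i) over the net. Since $\psi$ is $M_\eta$-Lipschitz in $\theta$, the left-hand side of \eqref{eq:ulln} is $O_P(\tau_N+\omega+\omega^{-d}N^{-1/2})$. Thus \eqref{eq:ulln} holds with $\omega_N=\tau_N+N^{-1/(2d+2)}$. Moreover, uniformly in $\theta$,
\[
\|\EE_{[n]}\partial_\theta\psi_{\theta,\eta}-J_0\|\le\tau_N+O_P(N^{-1/2})+O_P(1)\|\theta-\theta_0\|.
\]
This gives \eqref{eq:equi} with $\delta_N\vee\omega_N$ in place of $\delta_N$. Together with Step 2, it also gives $\hat J-J_0=o_P(1)$.

\medskip\noindent\textbf{Step 4.} (The variance estimator.) Let $g$ also denote the family $(g(U_i))_i$. For each $k$,
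\[
|\hat g-g|_{I_k}\le\|\tilde\theta-\theta_0\|\,|GM_{\hat\eta_k}|_{I_k}+|G(\psi_{\theta_0,\hat\eta_k}-\psi_0)|_{I_k}+|G\psi_0-g|_{I_k}.
\]
By Lemma \ref{lem:mean} (i), this is $O_P(N^{-1/2}+\tau_N+\kappa_N)$. The Lindeberg condition implies $N^{-1}\sum_ig(U_i)g(U_i)'-\Gamma=o_P(1)$. The Cauchy--Schwarz inequality now gives $\hat\Gamma-\Gamma=o_P(1)$.
\end{proof}

\subsection{Proof of Theorem \ref{th:be}}
\begin{proof}
Put $l=\sqrt{\log N}$, so that $l/\sqrt N\le\tau_N$. By enlarging $C$, we may assume that the sum in parentheses in \eqref{eq:be} is smaller than any given constant. In particular, $N$ is large. All bounds below hold outside an event of probability $O(N^{2-3p/2}+\Delta_N)$.

\medskip\noindent\textbf{Step 1.} (Basic bounds.) Apply Lemma \ref{lem:mean} (ii), after rescaling, to $\psi_0$, $\psi_{\theta_0,\eta}-\psi_0$, $M_\eta$ and $\partial_\theta\psi_{\theta_0,\eta}$. For all $k$ and $\theta\in\Theta$, we obtain
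\begin{gather}
\sqrt N\|\Psi_0\|\lesssim l,\qquad\sqrt N\|\Psi(\theta_0)-\Psi_0\|\lesssim b_N+\tau_Nl,\label{eq:t1}\\
\|\partial_\theta\Psi(\theta)-J_0\|\lesssim\tau_N+\|\theta-\theta_0\|,\label{eq:t2}\\
|G\psi_0|_{I_k}+|GM_{\hat\eta_k}|_{I_k}\lesssim1,\qquad|G(\psi_{\theta_0,\hat\eta_k}-\psi_0)|_{I_k}\lesssim\tau_N.\label{eq:t3}
\end{gather}
Apply the same lemma to $\psi_{\theta,\eta}$ on a net of $\Theta$ with small constant mesh. This shows that $\sup_\theta\|\Psi(\theta)-\E\psi_{\theta,\eta_0}\|$ is below any prescribed positive constant.

\medskip\noindent\textbf{Step 2.} (The numerator.) By \eqref{eq:t1}, $\|\Psi(\theta_0)\|+\|\Psi(\tilde\theta)\|\lesssim l/\sqrt N$. By Step 1 and Assumption \ref{a:id} (ii), $\tilde\theta$ is so close to $\theta_0$ that \eqref{eq:t2} gives $\|\partial_\theta\Psi-J_0\|\le c_0/2$ on the segment between them. Therefore,
\[
\|\tilde\theta-\theta_0\|\le(2/c_0)\|\Psi(\tilde\theta)-\Psi(\theta_0)\|\lesssim l/\sqrt N.
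\]
Also $\|\theta^*-\theta_0\|\lesssim l/\sqrt N$, so $\theta^*\in\Theta$. By \eqref{eq:t2}, $\|\Psi(\theta)-J_0(\theta-\theta^*)\|\lesssim\tau_Nl/\sqrt N$ for $\theta\in\{\theta^*,\tilde\theta\}$. Since $\|\Psi(\tilde\theta)\|\le\|\Psi(\theta^*)\|+1/N$, it follows that
\begin{equation}\label{eq:t4}
\sqrt N\|\tilde\theta-\theta_0+J_0^{-1}\Psi_0\|\lesssim b_N+\tau_Nl.
\end{equation}

\medskip\noindent\textbf{Step 3.} (The denominator.) Let $f=-v'J_0^{-1}\psi_0/\sqrt{v'\sigma^2v}$. Define $Z$, $y$ and $S$ as in Lemma \ref{lem:be}, with $\nu=2$. By \eqref{eq:t2} and \eqref{eq:t3}, $\|\hat J-J_0\|+|\hat g-G\psi_0|_{[N]}\lesssim\tau_N$. Hence
\[
\Big|\sqrt{v'\hat\sigma^2v/v'\sigma^2v}-|Gf|_{[N]}\Big|\lesssim\tau_N.
\]
By \eqref{eq:hoef} and Lemma \ref{lem:mean} (ii),
\[
\big||Gf|_{[N]}-S\big|\le|Gf-y|_{[N]}+|\bar y|\lesssim l/\sqrt N.
\]
Since $S\ge1/2$ and $|Z|\lesssim l$, these bounds and \eqref{eq:t4} give $|T_v-Z/S|\lesssim b_N+\tau_Nl$. Lemma \ref{lem:be} and the Lipschitz continuity of $\Phi$ complete the proof.
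\end{proof}

\subsection{Proof of Theorem \ref{th:lb}}
\begin{proof}
\textbf{Part (i).} Write $A=A_N$. We first construct $h:[0,\infty)\to[0,1]$ with
\[
\E h(A)^2\le N^{-2},\qquad\sqrt N\,\E[Ah(A)]\ge\|A\|_{(N)}.
\]
If $P(A>0)\le N^{-2}$, take $h(a)=1\{a>0\}$. Otherwise take $h(a)=1\wedge(a/\lambda)$, where $\lambda>0$ solves $\E h(A)^2=N^{-2}$. The splitting $A=(A-\lambda)_++\lambda h(A)$ gives
\[
\|A\|_{(N)}\le\sqrt N\,\E(A-\lambda)_++\lambda N^{-3/2}=\sqrt N\,\E[Ah(A)].
\]

Generate $e_{ij}$ as a copy of $A$ multiplied by a random sign. Under $P_0$, the sign is fair. Under $P_1$, its conditional mean is $h(A)/2$. Both laws belong to $\mathcal Q(A)$, and their values of $\sqrt N\theta_0$ differ by at least $\|A\|_{(N)}/2$.

The $\chi^2$ divergence for one pair is at most $1/(4N^2)$. Thus the $\chi^2$ divergence between the two joint laws of $(\zeta,e)$ is at most $e^{1/8}-1<1/4$, and their total variation distance is at most $1/4$. Viewed as functions of $(\zeta,e)$, the two remainders differ by at least $\|A\|_{(N)}/2$. So at least one of them has absolute value at least $\|A\|_{(N)}/4$. The probabilities in the statement, under $P_0$ and $P_1$, therefore sum to at least $3/4$.

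This proves the inequality and the ``only if'' claim. For the ``if'' claim, apply Theorem \ref{th:clt} (i) with $\Theta=\R$, noting that $\kappa_N\le N^{-1/2}+2\|A_N\|_{(N)}$.

\medskip\noindent\textbf{Part (ii).} Put $\eps=N^{2-3p/2}\le1$ and $\alpha=c_1\eps/N^2$, with $c_1\in(0,1)$ to be chosen. Under $P_1$, let $e_{ij}=\alpha^{-1/p}$ with probability $\alpha$, and $e_{ij}=0$ otherwise. Then $P^\circ,P_1\in\mathcal Q_p$, and their total variation distance is at most $c_1\eps$. Under $P_1$,
\[
\sqrt N\theta_0=\sqrt N\alpha^{1-1/p}=c_1^{1-1/p}\eps=:h.
\]
Let $T_0=\sqrt N\hat\theta/\hat s$ and $T_1=T_0-h/\hat s$. Let $\mathfrak d$ be the larger of the Kolmogorov distances from $\Phi$ of $T_0$ under $P^\circ$ and of $T_1$ under $P_1$. We may assume that $\mathfrak d\le1/10$.

Integration by parts shows that $\E_{P^\circ}\Phi(T_0)$ and $\E_{P_1}\Phi(T_1)$ are within $\mathfrak d$ of $1/2$. Moreover, $P^\circ(\hat s\le B,\ |T_0|\le2)\ge1/4$, and $T_1\le T_0$ everywhere. Hence
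\[
2\mathfrak d+c_1\eps\ge\E_{P^\circ}[\Phi(T_0)-\Phi(T_1)]\ge\frac{\Phi'(3)}{4B}\,c_1^{1-1/p}\eps.
\]
For small enough $c_1=c_1(p,B)$, the right-hand side is at least $2c_1\eps$. Thus $\mathfrak d\ge c_1\eps/2$.

\medskip\noindent\textbf{Part (iii).} Here $\Psi(\theta)=\bar\zeta+\tau_N^2-\theta$, whose root lies in $\Theta$ with probability $1-O(1/N)$. The standard error $\hat\sigma$ computed at this root does not depend on $\tau_N$, is invariant under $\zeta\mapsto-\zeta$, and tends to one in probability. So $T_0=\sqrt N\bar\zeta/\hat\sigma$ is symmetric and asymptotically standard normal. Taking $v=1$ without loss of generality, the Kolmogorov distance is at least
\[
\E\Phi(T_v)-\tfrac12\ge\E[\Phi(T_0+\sqrt N\tau_N^2/\hat\sigma)-\Phi(T_0)]-O(1/N)\ge c(1\wedge\sqrt N\tau_N^2).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{th:glm}}
\begin{proof}
Write $s=s_N$, $\lambda=\lambda_N$ and $I=I_k^c$. Assumption \ref{a:glm} (iv) implies $s\lambda\to0$.

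\medskip\noindent\textbf{Step 1.} (Lasso rates.) By Lemma \ref{lem:mean} (iii), with probability tending to one, all entries of
\[
\EE_I[\{Y-\mu(\tilde X'\alpha_0)\}\tilde X],\qquad\EE_I[\dot\mu(\tilde X'\alpha_0)VX],\qquad\EE_I[\tilde X\tilde X']-\E[\tilde X\tilde X']
\]
are at most $\lambda/2$ in absolute value. On this event we follow the usual lasso argument (Bickel, Ritov and Tsybakov, 2009). Suppose that a vector $u$ satisfies
\begin{equation}\label{eq:basic}
c\,\EE_I(\tilde X'u)^2+\tfrac\lambda2\|u\|_1\le2\lambda\sqrt s\|u\|+Cs\lambda^2.
\end{equation}
Then $\|u\|_1^2\lesssim s(\|u\|^2+s\lambda^2)$ and $\EE_I(\tilde X'u)^2\ge c_0\|u\|^2-\lambda\|u\|_1^2$. Since $s\lambda\to0$, substitution in \eqref{eq:basic} gives
\begin{equation}\label{eq:rates}
\|u\|^2+\EE_I(\tilde X'u)^2\lesssim s\lambda^2,\qquad\|u\|_1\lesssim s\lambda.
\end{equation}

On the constraint set of the first lasso, the index is bounded, so $\dot\mu\ge c$ there. Comparing the objective at $\hat\alpha_k$ and $\alpha_0$ gives \eqref{eq:basic} for $u=\hat\alpha_k-\alpha_0$.

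For the second lasso, let $u=(0,\hat\gamma_k'-\gamma_0')'$. The same comparison produces the additional term
\[
\EE_I[\{\dot\mu(\tilde X'\hat\alpha_k)-\dot\mu(\tilde X'\alpha_0)\}V\tilde X'u]\lesssim\sqrt s\lambda\,\{\EE_I(\tilde X'u)^2\}^{1/2}.
\]
Young's inequality absorbs it into \eqref{eq:basic}. Thus \eqref{eq:rates} holds for both estimators, and we may take
\[
\T_N=\{\eta:\ \|\eta-\eta_0\|^2\le Cs\lambda^2,\ \|\eta-\eta_0\|_1\le Cs\lambda\}.
\]

\medskip\noindent\textbf{Step 2.} (Conditions of Theorem \ref{th:clt}.) For $\theta\in\Theta$ and $\eta\in\T_N$, the first two $\theta$-derivatives of the score are bounded, so $M_\eta$ can be a constant. Pointwise,
\[
|\psi_0|\lesssim1+|Y|,\qquad|\psi_{\theta,\eta}-\psi_{\theta,\eta_0}|\lesssim s\lambda(1+|Y|),\qquad|\partial_\theta\psi_{\theta,\eta}-\partial_\theta\psi_{\theta,\eta_0}|\lesssim s\lambda.
\]
Thus $\kappa_N\to0$. By \eqref{eq:dom}, Assumption \ref{a:smooth} holds with $\tn{\cdot}_{(N)}$ and $\tau_N=Cs\lambda$. Finally,
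\[
\E\psi_{\theta_0,\eta}=\E\big[\{\mu(\tilde X'\alpha_0)-\mu(\tilde X'\alpha_0+X'(\beta-\beta_0))\}\{V-X'(\gamma-\gamma_0)\}\big].
\]
The term that is linear in $\eta-\eta_0$ vanishes by the definition of $\gamma_0$, and the rest is $O(\|\eta-\eta_0\|^2)$. So $b_N\lesssim\sqrt Ns\lambda^2\to0$, and Theorem \ref{th:clt} (ii) applies.
\end{proof}

\section{Proofs of the Results in Appendix \ref{app:lem}}\label{app:lemproofs}

\subsection{Proof of Lemma \ref{lem:mom}}
\begin{proof}
For $r\ge2$, we have $\|x+y\|_r^2\le\|x\|_r^2+\langle\nabla\|x\|_r^2,y\rangle+(r-1)\|y\|_r^2$ (D\"umbgen et al., 2010). It follows that
\[
\|x+y\|_r^s\le\|x\|_r^s+\langle\nabla\|x\|_r^s,y\rangle+Cr\|y\|_r^s,
\]
with the gradient set to zero at $x=0$. Indeed, if $\|y\|_r\le\|x\|_r$, use the concavity of $t\mapsto t^{s/2}$. Otherwise, every term is $O(\|y\|_r^s)$.

By induction, $\E\|\sum_jd_j\|_r^s\le Cr\sum_j\E\|d_j\|_r^s$ for martingale differences $d_j$. This proves the first claim. For the second, the sums $d_j=\sum_{i<j}b_{ij}$ are martingale differences when the nodes are revealed in order. Given $U_j$, the summands of $d_j$ are independent and centered. Apply the martingale inequality twice.
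\end{proof}

\subsection{Proof of Lemma \ref{lem:mean}}
\begin{proof}
Consider $n^{-1/2}\sum_i\bar r_if$ and the stacked vector $n^{-1/2}(\bar r_if)_{i\in I}$. Each is a sum, over the pairs in $I$, of degenerate terms with Euclidean norm at most $CN^{-3/2}\|r_{ij}f\|$. Since Lemma \ref{lem:mom} is free of dimension,
\begin{equation}\label{eq:R}
\E\mathcal R(f)^s\lesssim N^{2-3s/2}\,\E\|f\|^s,\qquad s\in[1,2].
\end{equation}

(i) The functional $\mathcal R$ is subadditive. Apply \eqref{eq:R} with $s=1$ to $f_1$ and with $s=2$ to $f_2$, and minimize over the splittings $f=f_1+f_2$. The two consequences follow from \eqref{eq:hoef}.

(ii) Let $f_1=f1\{\|f\|>N^{3/2}\}$ and $f_2=f-f_1$. Then $\E\|f_s\|^s\lesssim N^{3(s-p)/2}$ for $s=1,2$. By \eqref{eq:R} and Markov's inequality, $P(\mathcal R(f)>1)\lesssim N^{2-3p/2}$.

Lemma \ref{lem:mom} with $s=3/2$, applied to the centered variables $\|\pi f(U_i)\|^2-\E\|\pi f\|^2$, gives $P(|\pi f|_I>2)\lesssim N^{-1/2}$. For centered i.i.d.\ real $X_i$, the Fuk--Nagaev inequality (Nagaev, 1979) states that
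\[
P\Big(\Big|\sum_{i\le n}X_i\Big|\ge x\Big)\le Cn\,\E|X_1|^3x^{-3}+2\exp\{-cx^2/(n\E X_1^2)\}.
\]
Apply it to each coordinate of $\pi f$, with $x$ a large multiple of $\sqrt{N\log N}$. The exceptional probability is again $O(N^{-1/2})$, and $N^{-1/2}\le N^{2-3p/2}$. The remaining bounds follow from \eqref{eq:hoef} and $\|\E f\|\lesssim\|f\|_{[p]}$.

(iii) Use \eqref{eq:hoef} on $I'$ and the inequality $\|x\|_\infty\le\|x\|_\ell\le e\|x\|_\infty$. By Lemma \ref{lem:mom} with $s=2$ and $r=\ell$, the projection contributes $O(\sqrt{\ell/N}(\E F+\|\pi F\|_{P,2}))$. For the degenerate part, split $f$ according to $F=F_1+F_2$. The triangle inequality for the first piece and Lemma \ref{lem:mom} for the second give $O(\|F_1\|_{P,1}+(\ell/N)\|F_2\|_{P,2})$. Minimize over the splittings.
\end{proof}

\subsection{Proof of Lemma \ref{lem:be}}
\begin{proof}
Put $\eps=N^{2-3p/2}\ge N^{-1/2}$. We may assume that $N$ is large. Replacing $f$ by $-f$ and taking one-sided limits, it suffices to treat $x\ge0$. Throughout, $s$ ranges over $\{1,7/4\}$, and $s'\in\{\infty,7/3\}$ is its conjugate exponent.

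We write the event $\{Z\le xS\}$ in terms of a linear statistic plus a smooth function of a small Euclidean-valued dyadic sum. We then compare Laplace transforms on the line $\mathrm{Re}\,z=1$.

\medskip\noindent\textbf{Step 1.} (Truncation.) The variable $g_i^\circ=\pi f(U_i)1\{|\pi f(U_i)|\le\sqrt N\}$ has mean $O(1/N)$ and standard deviation $\varsigma=1+O(N^{-1/2})$. Let $\xi_i=(g_i^\circ-\E g_i^\circ)/(\varsigma\sqrt N)$. Then
\begin{equation}\label{eq:xi}
\E\xi_i=0,\quad\E\xi_i^2=1/N,\quad|\xi_i|\lesssim1,\quad\E|\xi_i|^3\lesssim N^{-3/2},\quad\|\xi_i\|_{P,s'}\lesssim N^{-1/s'}.
\end{equation}
Put $L=\sum_i\xi_i$, $R_i=\bar r_if/(\varsigma\sqrt N)$, $R=(R_i)_{i\le N}$, $R_+=\sum_iR_i$, and
\[
Q=\Big(R_+,\ R,\ \sum_i(\xi_i^2-1/N),\ \sum_i\xi_iR_i,\ N^{-1/2}L\Big)\in\R^{N+4}.
\]
No truncation occurs outside an event of probability $O(N^{-1/2})$. Also, $S$ is unchanged when a constant is added to all the $y_i$. So, outside that event,
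\begin{equation}\label{eq:ZS}
Z/\varsigma=L+R_++O(N^{-1/2}),\qquad(S/\varsigma)^2=1+\mathfrak p(Q).
\end{equation}
Here the $O(N^{-1/2})$ term is non-random, and, in terms of the five blocks of $Q$,
\[
\mathfrak p(q)=q_3+2\nu q_4+\nu^2\|q_2\|^2-(q_5+\nu N^{-1/2}q_1)^2.
\]

\medskip\noindent\textbf{Step 2.} (The structure of $Q$.) We claim that $Q=\sum_sQ^{(s)}$, where $Q^{(s)}=\sum_ia_i^{(s)}+\sum_{i<j}b_{ij}^{(s)}$ is a sum of node terms and degenerate terms with
\begin{gather}
\E\|a_i^{(s)}\|^s\lesssim\eps/N,\qquad\E\|b_{ij}^{(s)}\|^s\lesssim\eps/N^2,\label{eq:size}\\
\sum_i\E\big[|\xi_i|\,\|a_i^{(s)}\|\big]+\sum_{i<j}\E\big[|\xi_i\xi_j|\,\|b_{ij}^{(s)}\|\big]\lesssim\eps.\label{eq:first}
\end{gather}
Assign the third and fifth blocks to $s=7/4$. They satisfy both bounds by \eqref{eq:xi}.

The other blocks are linear in the $r_{ij}f$. Split $f$ into $f^{(1)}=f1\{|f|>N^{3/2}\}$ and $f^{(7/4)}=f-f^{(1)}$, and write $r_{ij}^{(s)}=r_{ij}f^{(s)}$. Since $1<p<7/4$, the tail bound gives
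\[
\E|N^{-3/2}r_{ij}^{(s)}|^s\lesssim N^{-3p/2}=\eps/N^2.
\]
This proves \eqref{eq:size} for $R_+$ and $R$.

The fourth block is $c_N\sum(\xi_i+\xi_j)r_{ij}f$, where $c_N=1/\{\varsigma\sqrt N(n-1)\}$ and the sum is over pairs $i<j$ in a common fold. Let $h^{(s)}(U_i)=\E[\xi_jr_{ij}^{(s)}\mid U_i]$. This variable is centered, and H\"older's inequality gives $\|h^{(s)}\|_{P,s}\lesssim N^{-1/s'}\|r_{ij}^{(s)}\|_{P,s}$. The block is the sum of the node terms $c_N(n-1)h^{(s)}(U_i)$ and the degenerate terms
\[
c_N\{(\xi_i+\xi_j)r_{ij}^{(s)}-h^{(s)}(U_i)-h^{(s)}(U_j)\}.
\]
Both kinds satisfy \eqref{eq:size}.

For $s=1$, \eqref{eq:first} follows from \eqref{eq:size}, because the $\xi_i$ are bounded. For $s=7/4$, H\"older's inequality with exponents $3$ and $3/2$ bounds the contribution of the first, second and fourth blocks by $CN^{-1/2}\|f^{(7/4)}\|_{P,3/2}$. This is $O(N^{-1/2})$ if $p>3/2$, and $O(N^{1-p}\log N)$ if $p\le3/2$. In either case it is $O(\eps)$.

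\medskip\noindent\textbf{Step 3.} (A smooth perturbation.) By \eqref{eq:size} and Lemma \ref{lem:mom}, $P(\|Q\|>c_1)\lesssim\eps$ for each fixed $c_1>0$. In particular, $P(S<1/2)\lesssim\eps$.

Let $\chi$ be a smooth radial function with values in $[0,1]$ that equals one for $\|q\|\le c_1$ and zero for $\|q\|\ge2c_1$. Define
\[
\varphi(q)=\chi(q)\big\{q_1-x\big(\sqrt{1+\mathfrak p(q)}-1\big)\big\},\qquad F=L+\varphi(Q).
\]
For a small absolute constant $c_1$, we have $|\varphi|\le(1+x)/4$. Also $\varphi(0)=0$, and the first two derivatives of $\varphi$ have operator norm $O(1+x)$. When $\|Q\|\le c_1$, the inequality $L+R_+\le x\sqrt{1+\mathfrak p(Q)}$ is equivalent to $F\le x$. By \eqref{eq:ZS} and the Lipschitz continuity of $\Phi$, it remains to prove
\begin{equation}\label{eq:goal}
|P(F\le x)-\Phi(x)|\lesssim\eps\qquad\text{uniformly in }x\ge0.
\end{equation}

\medskip\noindent\textbf{Step 4.} (Moments under tilting.) Let $\tE[\cdot]=\E[e^L\,\cdot\,]/\E e^L$, and note that $1\le\E e^L\lesssim1$. We claim that, for any set $\mathcal N$ of nodes and any set $\mathcal E$ of pairs,
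\begin{equation}\label{eq:tilt}
\tE\Big\|\sum_{i\in\mathcal N}a_i^{(s)}\Big\|^s\lesssim\eps|\mathcal N|/N,\qquad
\tE\Big\|\sum_{\{i,j\}\in\mathcal E}b_{ij}^{(s)}\Big\|^s\lesssim\eps|\mathcal E|/N^2.
\end{equation}
The argument applies to any node terms and degenerate terms satisfying \eqref{eq:size}. We omit the superscript $(s)$ in this step.

Under the tilted law, the latent variables remain independent, and $U_i$ has the bounded density $w_i=e^{\xi_i}/\E e^{\xi_i}$. By \eqref{eq:xi}, $\|w_i-1\|_{P,s'}\lesssim N^{-1/s'}$. Hence
\[
\|\tE a_i\|=\|\E[(w_i-1)a_i]\|\lesssim N^{-1/s'}(\eps/N)^{1/s}.
\]
Since $|\mathcal N|N^{-1/s'}\le|\mathcal N|^{1/s}$, the sum of these means obeys the first bound in \eqref{eq:tilt}. Lemma \ref{lem:mom} handles the centered parts.

For the pairs, put $\beta=(\eps/N^2)^{1/s}$. Degeneracy gives
\[
\tE b_{ij}=\E[(w_i-1)(w_j-1)b_{ij}],\qquad\tE[b_{ij}\mid U_i]=\E[(w_j-1)b_{ij}\mid U_i].
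\]
The first has norm $O(\beta N^{-2/s'})$, and the second has $L^s$ norm $O(\beta N^{-1/s'})$. Under the tilted law, decompose the sum into its mean, its node terms and its degenerate terms. The mean has norm
\[
O(|\mathcal E|\beta N^{-2/s'})=O(\beta|\mathcal E|^{1/s}).
\]
If node $i$ has degree $d_i\le N$ in $\mathcal E$, its node term has $s$-th moment $O((d_i\beta N^{-1/s'})^s)=O(d_i\beta^s)$. Each degenerate term has $s$-th moment $O(\beta^s)$. Since $\sum_id_i=2|\mathcal E|$, Lemma \ref{lem:mom} gives the second bound in \eqref{eq:tilt}.

\medskip\noindent\textbf{Step 5.} (The Laplace transform.) Let $z=1+\mathrm it$ with $|t|\le c_2\sqrt N$, and put $A_x=(1+x)^2e^{x/4}$. We show that, for small enough $c_2$,
\begin{equation}\label{eq:lap}
|\E e^{zF}-e^{z^2/2}|\lesssim A_x\eps|z|^{-1/5}.
\end{equation}
By \eqref{eq:xi}, $\vartheta:=\E e^{z\xi_1}=1+z^2/(2N)+O(|z|^3N^{-3/2})$. For small $c_2$, this gives
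\[
|\vartheta|^k\lesssim e^{-k|z|^2/(4N)}\quad(0\le k\le N),\qquad
|\E e^{zL}-e^{z^2/2}|\lesssim N^{-1/2}|z|^3e^{-|z|^2/8}.
\]
So it suffices to bound $\E[e^{zL}H(Q)]$, where $H=e^{z\varphi}-1$.

We have $H(0)=0$, $\|\nabla H\|\lesssim A_x|z|$, and the Hessian of $H$ has operator norm $O(A_x|z|^2)$. For any $q$ and any $u=\sum_su^{(s)}$, it follows that
\begin{equation}\label{eq:taylor}
|H(q+u)-H(q)-\nabla H(q)u|\lesssim A_x\min\{|z|\|u\|,|z|^2\|u\|^2\}\lesssim A_x|z|^{7/4}\sum_s\|u^{(s)}\|^s.
\end{equation}
Next, $|e^{z\xi_i}-1|\lesssim|z||\xi_i|$. By centering and degeneracy, each factor $e^{z\xi_i}$ in the next display may be replaced by $e^{z\xi_i}-1$. So \eqref{eq:first} gives
\begin{equation}\label{eq:firstz}
\sum_i\big\|\E[e^{z\xi_i}a_i^{(s)}]\big\|+\sum_{i<j}\big\|\E[e^{z\xi_i}e^{z\xi_j}b_{ij}^{(s)}]\big\|\lesssim|z|^2\eps.
\end{equation}

Choose $m=N\wedge(2+\lceil16N|z|^{-2}\log|z|\rceil)$. Then
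\begin{equation}\label{eq:m}
m/N\lesssim|z|^{-2}\log(2|z|),\qquad|\vartheta|^k\lesssim|z|^{-4}\quad(m-2\le k\le N).
\end{equation}
Write $Q=Q_0+Q_1$, where $Q_1$ collects the terms involving at least one node of $[m]$. Put $L_0=\sum_{i>m}\xi_i$. By \eqref{eq:tilt}, \eqref{eq:taylor} and \eqref{eq:m},
\[
\big|\E[e^{zL}\{H(Q)-H(Q_0)-\nabla H(Q_0)Q_1\}]\big|\lesssim A_x|z|^{7/4}\eps\,m/N\lesssim A_x\eps|z|^{-1/5}.
\]
Three contributions remain, and we show that each is $O(A_x\eps|z|^{-1})$.

\emph{(a) The term $H(Q_0)$.} By independence, $\E[e^{zL}H(Q_0)]=\vartheta^m\E[e^{zL_0}H(Q_0)]$. Expand $H$ at zero. The linear term is controlled by \eqref{eq:firstz}, and the remainder by \eqref{eq:tilt} and \eqref{eq:taylor}. This gives $|\E[e^{zL_0}H(Q_0)]|\lesssim A_x|z|^3\eps$. Now use \eqref{eq:m}.

\emph{(b) The terms of $Q_1$ whose nodes all lie in $[m]$.} These are independent of $(L_0,Q_0)$. The other nodes of $[m]$ supply a factor $\vartheta^{m-1}$ or $\vartheta^{m-2}$. By \eqref{eq:firstz}, the total contribution is $O(|z|^{-4}\cdot A_x|z|\cdot|z|^2\eps)$.

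\emph{(c) The pairs $i\le m<j$.} Integrate out all latent variables involving a node of $[m]$. The contribution becomes $\vartheta^{m-1}\E[e^{zL_0}\nabla H(Q_0)\Xi]$, where $\Xi=\sum_s\Xi^{(s)}$ and
\[
\Xi^{(s)}=\sum_{j>m}\upsilon_j^{(s)},\qquad\upsilon_j^{(s)}=\sum_{i\le m}\E[(e^{z\xi_i}-1)b_{ij}^{(s)}\mid U_j].
\]
Each $\upsilon_j^{(s)}/|z|$ is a complex node term with $L^s$ norm
\[
O\big(N\cdot N^{-1/s'}(\eps/N^2)^{1/s}\big)=O\big((\eps/N)^{1/s}\big).
\]
So Step 4 gives $\tE\|\Xi^{(s)}/z\|^s\lesssim\eps$. By \eqref{eq:firstz}, $|\E[e^{zL_0}\nabla H(0)\Xi]|\lesssim A_x|z|^3\eps$. By Young's inequality,
\[
|\{\nabla H(Q_0)-\nabla H(0)\}\Xi|\lesssim A_x|z|^3(1\wedge\|Q_0\|)\|\Xi/z\|\lesssim A_x|z|^3\sum_s\big(\|\Xi^{(s)}/z\|^s+\|Q_0^{(s)}\|^s\big).
\]
The expectation of the last expression, weighted by $e^{L_0}$, is $O(A_x|z|^3\eps)$. With \eqref{eq:m}, this completes the proof of \eqref{eq:lap}.

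\medskip\noindent\textbf{Step 6.} (Inversion.) We use a one-sided form of Esseen's smoothing argument. The function $\mathcal G(y)=e^y\{P(F>y)-1+\Phi(y)\}$ is bounded and integrable, and
\[
\hat{\mathcal G}(t):=\int e^{\mathrm ity}\mathcal G(y)\,dy=(\E e^{zF}-e^{z^2/2})/z.
\]
With $T=c_2\sqrt N$, \eqref{eq:lap} gives $\mathcal I:=\int_{-T}^T|\hat{\mathcal G}(t)|\,dt\lesssim A_x\eps$. For $u\ge0$,
\[
e^{y+u}P(F>y+u)-e^yP(F>y)\le(1-e^{-u})e^{y+u}P(F>y+u)\le u\,\E e^F.
\]
Since $e^y\{1-\Phi(y)\}$ is Lipschitz, we obtain $\mathcal G(y+u)-\mathcal G(y)\le CA_xu$ for all $y$ and all $u\ge0$.

Let $X$ have the Fej\'er density, whose characteristic function vanishes outside $[-1,1]$. Choose $a$ with $P(|X|\le a)=3/4$. Fourier inversion gives $|\E\mathcal G(y+X/T)|\le\mathcal I$ for all $y$. Therefore,
\[
\mathcal I\ge\E\mathcal G\big(y+(X-a)/T\big)\ge\tfrac34\{\mathcal G(y)-2aCA_x/T\}-\tfrac14\sup|\mathcal G|.
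\]
Using $X+a$ in place of $X-a$ gives the same inequality for $-\mathcal G(y)$. Taking suprema,
\[
\sup|\mathcal G|\lesssim\mathcal I+A_x/T\lesssim A_x\eps.
\]
Finally, $|P(F\le x)-\Phi(x)|=e^{-x}|\mathcal G(x)|\lesssim(1+x)^2e^{-3x/4}\eps\lesssim\eps$. This is \eqref{eq:goal}.
\end{proof}

\end{document}
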